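\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prp}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bh}{\mathbf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{The infinite volume limit of the Hopfield model: a rate of convergence at every load and positive temperature, sharp in the retrieval region}
\author{Claude}
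\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agliari, Barra, Bianco, Fachechi and Pallara proved that the quenched pressure of a Hopfield network with extensively many patterns converges, provided that its order parameters self-average. This hypothesis has since been removed and the limit has been computed, by arguments that give no rate. We quantify the convergence for $N$ neurons and $K=\alpha N+O(\sqrt N)$ patterns, at every fixed load $\alpha>0$ and inverse temperature $0<\beta<\infty$, with no assumption on the Gibbs measure.
\newline
(i) The finite-size correction to the pressure lies between $-C/\sqrt N$ and $C\sqrt{\log N/N}$. This holds for binary patterns, for Gaussian patterns, and for one binary pattern in a Gaussian bulk.
\newline
(ii) For binary patterns, the correction is positive for large $N$ and of exact order $\sqrt{\log N/N}$ throughout the retrieval region. By this we mean the set of $(\alpha,\beta)$ where the binary limit exceeds the Gaussian one; it is known to be non-empty.
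\newline
The main tool is a self-consistent interpolation that compares two volumes directly. For Gaussian couplings, fixed magnetization and fixed radius of the hidden layer, it gives the rate $N^{-1/2}$ with no logarithmic loss.
\end{abstract}

\noindent\textbf{Keywords:} thermodynamic limit, finite-size corrections, neural networks, spin glasses

\section{Introduction}

The Hopfield model \cite{Hopfield} is the standard mean-field model of associative memory, and its phase diagram at extensive load was predicted by Amit, Gutfreund and Sompolinsky \cite{AGS}. Its rigorous theory long lagged behind that of the Sherrington--Kirkpatrick (SK) model. The reason is that, once linearized, the network is a bipartite spin glass. Its covariance is not convex, so the interpolations of Guerra and Toninelli \cite{GT} and of Guerra \cite{Guerra} leave a remainder with no evident sign.

Agliari, Barra, Bianco, Fachechi and Pallara \cite{ABBFP} obtained a signed remainder by interpolating towards a pair of SK models, one with hard and one with soft spins. Their main theorem concerns one binary pattern in a Gaussian bulk. It states that the quenched pressure converges if the magnetization and the overlaps satisfy a fourth-order self-averaging property along the interpolation. In 2026 convergence was proved unconditionally \cite{BD,ABCHIM}, also when all patterns are binary.

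Here we ask how far a network of $N$ neurons is from its limit. We show that the distance is at most of order $\sqrt{\log N/N}$ at every load and positive temperature. For binary patterns this order is attained wherever the binary and Gaussian limits differ. The heuristic reason is that the network can choose among $K$ retrieval states, of the kind constructed in \cite{BGP}. Their log-weights fluctuate on the scale $\sqrt N$, so the best of them gains $\sqrt{N\log N}$. To detect this gain, all other errors in the lower bound must be of smaller order, even when replica symmetry is broken. Most of our work goes into making them $O(\sqrt N)$.

The argument has three steps. We first take Gaussian patterns and fix the magnetization and the radius of the hidden layer. We then compare two such systems of different sizes, by trading their couplings for hierarchical fields that are determined by the overlaps of the system itself. Finally, we release the constraints and return to binary patterns.

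Section \ref{sec:models} introduces the models and Section \ref{sec:results} states the results. Section \ref{sec:proof} contains the interpolation and the proofs, and Section \ref{sec:disc} lists what remains open. The comparison between binary and Gaussian noise is in Appendix \ref{app}.

\paragraph{Previous work and new results.} The closest results are the following.
\begin{itemize}
\item[{\it i)}] {\it The Hopfield limit.} The replica-symmetric formula was proved in parts of the phase diagram by Talagrand \cite{Tala}, and under concentration hypotheses in \cite{PST,ABBFP}. A formula for Gaussian patterns at all $(\alpha,\beta)$ was announced by Camilli, Contucci and Mingione \cite{CCM1}. For binary patterns, Barra and Durante \cite{BD} proved that the limit exists. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABCHIM} identified it and showed that it coincides with the limit for one binary pattern. These convergence theorems carry no rate: in the binary case one sends $N\to\infty$ first and a cutoff to zero afterwards.
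\item[{\it ii)}] {\it Rates for spin glasses.} Aronow and Lopatto \cite{AL} obtained a quantitative Parisi formula for the SK model. They apply the Brascamp--Lieb inequality, conditionally on the spins, to averages over the levels of the hierarchy. Boursier and Mourrat \cite{BM} adapted this idea to slices of fixed magnetization, and Ho \cite{Ho} used it to show that non-convex pressures form a Cauchy sequence. Combining it with an adaptive path in the spirit of \cite{BarbierMacris}, Camilli, Contucci and Mingione \cite{CCM2} reached the rate $N^{-1/4}$ for centered multi-species Ising models with Gaussian disorder.
\end{itemize}
We use the Brascamp--Lieb mechanism of \cite{AL,BM}, the retention of finitely many binary patterns from \cite{BD,ABCHIM}, and the concavity in the squared field from \cite{ABCHIM}. Our contributions are these.
\begin{itemize}
\item[{\it a)}] {\it The rate $N^{-1/2}$ for the constrained Gaussian model.} Each layer receives a field built from the overlap of the other layer, smoothed on scales that the interpolation selects. The remainder is then $O(N^{-1/2})$ at every stationary point of an explicit functional. A fixed-point lemma turns this into a comparison of pressures, without using any convexity in the order parameter.
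\item[{\it b)}] {\it The order of the finite-size correction for binary patterns.} Once a fixed number of patterns is retained, replacing the others by Gaussian ones costs only $O(1)$ in the log-partition function. This gives the upper bound $C\sqrt{\log N/N}$. A change of measure on the patterns gives a lower bound of the same order in the retrieval region, with an explicit constant.
\end{itemize}

\section{Hopfield networks and constrained bipartite models: generalities}\label{sec:models}

\begin{Def}[Hopfield models]
Let $\Sigma_N=\{-1,1\}^N$ and $0\le r\le K$. Let $\Xi$ be an $N\times K$ matrix with independent entries, uniform on $\{-1,1\}$ in the first $r$ columns and standard Gaussian in the others. The columns $\xi^1,\dots,\xi^K$ are the patterns. The partition function and the quenched pressure are
\[
Z^{(r)}=\sum_{\sigma\in\Sigma_N}\exp\Big(\frac{\beta}{2N}|\Xi^T\sigma|^2\Big),\qquad A^{(r)}_{N,K}=\frac1N\E\log Z^{(r)} .
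\]
The classical Hopfield model is the case $r=K$, for which we write $Z^H$ and $A^H_{N,K}$. The model of \cite{ABBFP} is the case $r=1$.
\end{Def}

\begin{Def}[Admissible sizes]
Fix $\alpha,\beta,c_0\in(0,\infty)$. A pair $(N,K)$ with $N\ge2$ and $K\ge1$ is \emph{admissible} if $|K-\alpha N|\le c_0\sqrt N$.
\end{Def}

All sizes below are admissible. Unless stated otherwise, $C$ denotes a constant that depends only on $\alpha,\beta,c_0$ and may change from line to line. By enlarging $C$, we may assume in the proofs that $N$ is large. Removing a bounded number of columns only changes $c_0$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

\begin{Thm}[Ali--Boursier--Chen--Ho--Issa--Mourrat {\cite[Thms.~1.1, 1.3, Prop.~1.6]{ABCHIM}}]\label{thm:known}
The limits $A=\lim A^H_{N,K}$ and $A^G=\lim A^{(0)}_{N,K}$ exist, and
\begin{equation}\label{eq:formula}
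A=\log2+\sup_{\rho>0,\ 0\le h\le\beta}\ \inf_{\chi}\Big\{\alpha\Big(\log\rho-\frac{\rho^2-1}2\Big)-\frac{h^2}{2\beta}+\Phi_{\rho,\chi}(0,h)+\alpha\,\mathcal E(\chi)\Big\}.
\end{equation}
Here $\chi$ ranges over the probability measures with compact support in $[0,1)$,
\[
\mathcal E(\chi)=\frac12\int_0^1\Big(\frac1{\int_t^1\chi([0,s])\,ds}-\frac1{1-t}\Big)dt,
\]
and $\Phi_{\rho,\chi}$ solves $-\partial_s\Phi=\frac{\alpha\beta\rho^2}2\big(\partial_h^2\Phi+\chi([0,s])(\partial_h\Phi)^2\big)$ with $\Phi(1,h)=\log\cosh h$. The limit $A^G$ is given by the same formula with $h=0$. Moreover $A>A^G$ if
\begin{equation}\label{eq:region}
\alpha<\frac{(\pi-2)^2}{8\pi}\qquad\text{and}\qquad\beta>\frac{2\log2}{1+\alpha-(\sqrt{2/\pi}+\sqrt\alpha)^2}.
\end{equation}
\end{Thm}

\begin{Rmk}
We call $\{(\alpha,\beta):A>A^G\}$ the \emph{retrieval region}. It is the set where the choice $h=0$ of the Mattis field is not optimal in \eqref{eq:formula}. Our estimates do not use Theorem \ref{thm:known}. It only provides the value of the limits and the explicit subregion \eqref{eq:region}.
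\end{Rmk}

Let $\gamma$ be the centered Gaussian measure with covariance $(\beta/N)\Id$. The Hubbard--Stratonovich identity
\begin{equation}\label{eq:HS}
\exp\Big(\frac\beta{2N}|\Xi^T\sigma|^2\Big)=\int_{\R^K} e^{\sigma\cdot\Xi x}\,\gamma(dx)
\end{equation}
introduces a hidden layer $x$. We will restrict both layers to sets on which a group acts transitively.

\begin{Def}[Multislices]
Given a partition of $\{1,\dots,N\}$ into classes, a \emph{multislice} is a non-empty set $X\subset\Sigma_N$ obtained by prescribing the sum of the spins in each class. If $\bar\sigma$ is the barycenter of $X$, we set $m(X)=|\bar\sigma|/\sqrt N\in[0,1]$. For $m\in[0,1]$, the \emph{slice} $X_N(m)$ is $\{\sigma:\sum_i\sigma_i=M\}$, where $M$ is the least integer such that $M\ge Nm$ and $M\equiv N$ modulo $2$.
\end{Def}

Note that $m(X_N(m))\ge m$. Also, $v\cdot\sigma=v\cdot\bar\sigma$ whenever $\sigma\in X$ and $v$ is constant on each class.

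\begin{Def}[Constrained bipartite model]
Let $G$ be an $N\times K$ standard Gaussian matrix, and let $\varrho$ be the uniform probability measure on $\{z\in\R^K:|z|^2=N\}$. For a multislice $X$ and $\lambda\ge0$, set
\[
Z(X,\lambda)=\sum_{\sigma\in X}\int\exp\Big(\frac{\lambda}{\sqrt N}\,\sigma\cdot Gz\Big)\varrho(dz),\qquad S_{N,K}(X,\lambda)=\frac1N\E\log Z(X,\lambda).
\]
\end{Def}

Since $\varrho$ is symmetric, $Z(X,\lambda)$ is non-decreasing in $\lambda$. Also $0\le S_{N,K}\le\log2+\lambda^2/2$.

We will use two classical inequalities. The Brascamp--Lieb inequality \cite{BL} states that, under a probability density $e^{-V}$ with $\nabla^2V>0$,
\begin{equation}\label{eq:BL}
\Var F\le\E\big[\nabla F\cdot(\nabla^2V)^{-1}\nabla F\big].
\end{equation}
Next, let $F_1,\dots,F_L$ be convex $D$-Lipschitz functions of independent variables, which are either all uniform on $\{-1,1\}$ or all standard Gaussian. Concentration of measure \cite{BLM} gives, with a universal $C$,
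\begin{equation}\label{eq:conc}
\Var F_i\le CD^2,\qquad \E\log\sum_{i\le L}e^{F_i}\le\max_i\E F_i+\log L+CD\sqrt{\log L}.
\end{equation}

\section{Main results: the rate of convergence and its sharpness}\label{sec:results}

\begin{Thm}[Quantitative thermodynamic limit]\label{thm:main}
For all $\alpha,\beta,c_0\in(0,\infty)$ there is $C<\infty$ such that, for every admissible $(N,K)$,
\begin{equation}\label{eq:mainH}
\sqrt{2\alpha}\,\big(A-A^G\big)\sqrt{\frac{\log N}N}-\frac C{\sqrt N}\ \le\ A^H_{N,K}-A\ \le\ C\sqrt{\frac{\log N}N},
\end{equation}
where $A\ge A^G$. Moreover,
\begin{equation}\label{eq:main1}
-\frac C{\sqrt N}\le A^{(1)}_{N,K}-A\le C\sqrt{\frac{\log N}N},\qquad
-\frac C{\sqrt N}\le A^{(0)}_{N,K}-A^G\le C\sqrt{\frac{\log N}N}.
\end{equation}
\end{Thm}

\begin{Cor}[Exact order in the retrieval region]
Suppose that $A>A^G$, as is the case under \eqref{eq:region}. Then there are $0<c\le C<\infty$ such that, for all admissible $(N,K)$ with $N$ large,
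\[
c\sqrt{\frac{\log N}N}\le A^H_{N,K}-A\le C\sqrt{\frac{\log N}N}.
\]
\end{Cor}

\begin{Rmk}
The main theorem of \cite{ABBFP} asserts that $A^{(1)}_{N,K}$ converges under a self-averaging hypothesis. The first part of \eqref{eq:main1} needs no such hypothesis and gives a rate. Wherever that theorem applies, $A$ equals its hard/soft variational expression, so \eqref{eq:main1} bounds the error of that expression at finite $N$. We also obtain $|A^H_{N,K}-A^{(1)}_{N,K}|\le C\sqrt{\log N/N}$. This quantifies the universality lemma of \cite{ABBFP}, without its non-condensation assumption.
\end{Rmk}

Theorem \ref{thm:main} rests on the following estimate, which contains no logarithm.

\begin{Thm}[Rate for the constrained model]\label{thm:constr}
There is a function $S(m,\lambda)$, depending only on $\alpha$, with the following property. For every $B$ there is $C=C(\alpha,c_0,B)$ such that, for all admissible $(N,K)$, all $\lambda\in[0,B]$, all $m\in[0,1]$ and all multislices $X\subset\Sigma_N$,
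\[
\big|S_{N,K}(X_N(m),\lambda)-S(m,\lambda)\big|\le\frac C{\sqrt N},\qquad S_{N,K}(X,\lambda)\le S(m(X),\lambda)+\frac C{\sqrt N}.
\]
\end{Thm}

\section{Interpolation strategy and proofs}\label{sec:proof}

In Section \ref{sec:sum} we add hierarchical fields, derive the sum rule, and compare two volumes in the absence of coupling. The remainder in the sum rule is a covariance of overlaps, whose fluctuations we bound in Section \ref{sec:fluct}. In Section \ref{sec:rem} we choose the fields so that the remainder is small. Section \ref{sec:saddle} proves Theorem \ref{thm:constr}, and Section \ref{sec:final} proves Theorem \ref{thm:main}.

\subsection{Sum rules for hierarchical fields}\label{sec:sum}

Fix a number of levels $k$. Put $\zeta_l=l/k$, and equip $\R^k$ with the scalar product $\langle u,v\rangle=k^{-1}\sum_lu_lv_l$. The following recursion is that of \cite{Guerra}.

\begin{Def}
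Let $X$ be a multislice, $\tau\ge0$, $0=a_0\le a_1\le\dots\le a_k$ and $0=b_0\le b_1\le\dots\le b_k$. Let $G$, $g_j\in\R^N$ and $g'_j\in\R^K$ be independent and standard Gaussian. Set
\[
\phi=\Big(\frac{\sigma z^T}{\sqrt N},\,\sigma,\,z\Big),\qquad
\bh_l=\Big(\sqrt\tau\,G,\ \sum_{j\le l}\sqrt{a_j-a_{j-1}}\,g_j,\ \sum_{j\le l}\sqrt{b_j-b_{j-1}}\,g'_j\Big).
\]
Define $U_k(\bh)=\log\sum_{\sigma\in X}\int e^{\bh\cdot\phi}\varrho(dz)$ and, for $1\le l<k$,
\begin{equation}\label{eq:rec}
U_l(\bh)=\zeta_l^{-1}\log\E\exp\big(\zeta_lU_{l+1}(\bh+\bh_{l+1}-\bh_l)\big).
\end{equation}
The interpolating free energy is $f(\tau,a,b)=\tau+a_k+b_k-\frac2N\E U_1(\bh_1)$.
\end{Def}

In particular,
\begin{equation}\label{eq:end}
f(\lambda^2,0,0)=\lambda^2-2S_{N,K}(X,\lambda).
\end{equation}
Let $\bP$ be the joint law of the Gaussian variables and of $(\sigma,z)$ that has density
\begin{equation}\label{eq:tilt}
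e^{\bh_k\cdot\phi-U_k(\bh_k)}\prod_{l=1}^{k-1}e^{\zeta_l(U_{l+1}(\bh_{l+1})-U_l(\bh_l))}=\exp\Big(\bh_k\cdot\phi-\frac1k\sum_{l=1}^kU_l(\bh_l)\Big)
\end{equation}
with respect to the product of the Gaussian law, the counting measure on $X$, and $\varrho$. The factors on the left are the successive transition densities. We write $\bE_l$ and $\Cov_l$ for conditioning on $G$ and $(g_j,g_j')_{j\le l}$.

Put $H_l=\nabla^2U_l(\bh_l)$. Differentiating \eqref{eq:rec} gives
\begin{equation}\label{eq:Hrec}
\nabla U_l(\bh_l)=\bE_l\phi,\qquad H_k=\Cov_k\phi,\qquad H_l=\bE_lH_{l+1}+\zeta_l\Cov_l(\bE_{l+1}\phi).
\end{equation}
By downward induction and the law of total covariance,
\begin{equation}\label{eq:HC}
\zeta_l\Cov_l\phi\le H_l\le\Cov_l\phi .
\end{equation}

Take two copies of $(\sigma,z)$ that share $G$ and $(g_j,g'_j)_{j\le l}$ and are conditionally independent given these variables. Their overlaps and mean overlaps are
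\[
R_l^\sigma=\frac{\sigma^1\cdot\sigma^2}N,\qquad R_l^z=\frac{z^1\cdot z^2}N,\qquad q_l=\bE R_l^\sigma=\frac{\bE|\bE_l\sigma|^2}N,\qquad p_l=\bE R_l^z .
\]
The sequences $q$ and $p$ are non-decreasing, with values in $[0,1]$.

\begin{Lem}[Sum rule]\label{lem:sum}
The function $f$ is $C^1$ on its closed domain. With gradients taken with respect to $\langle\cdot,\cdot\rangle$,
\[
\nabla_af=q,\qquad\nabla_bf=p,\qquad\partial_\tau f=\langle q,p\rangle+e,\qquad e:=\frac1k\sum_{l=1}^k\Cov(R^\sigma_l,R^z_l).
\]
\end{Lem}

\begin{proof}
Put $q_{k+1}=1$, and let $H_l^\sigma$ be the diagonal block of $H_l$ corresponding to $\sigma$. By the heat equation and \eqref{eq:Hrec}, the derivative of $\frac2N\E U_1$ with respect to the increment $a_l-a_{l-1}$ is
\[
\frac1N\bE\big[\tr H_l^\sigma+\zeta_{l-1}|\bE_l\sigma|^2\big]=\sum_{j=l}^k\zeta_j(q_{j+1}-q_j)+\zeta_{l-1}q_l=1-\frac1k\sum_{j=l}^kq_j .
\]
This gives $\nabla_af=q$, and $\nabla_bf=p$ follows in the same way. The block $\sigma z^T/\sqrt N$ also has squared norm $N$, and its overlap is $R^\sigma R^z$. The same computation with $l=1$ therefore gives $\partial_\tau f=k^{-1}\sum_j\bE[R_j^\sigma R_j^z]$. All these expressions are continuous up to the boundary of the domain.
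\end{proof}

At $\tau=0$ the two layers decouple, and different volumes can be compared directly.

\begin{Lem}[Decoupled systems]\label{lem:one}
Let $f$ and $f'$ be associated with $(N,K,X)$ and $(N',K',X')$, with the same $k$. Suppose that $X'=X_{N'}(m)$ with $0\le m\le m(X)$, and that $n=\min(N,N')$ is large. If $a_k,b_k\le L$, then
\[
f'(0,a,b)\le f(0,a,b)+C/\sqrt n,
\]
where $C$ depends only on $\alpha,c_0,L$.
\end{Lem}

\begin{proof}
Let $\pi$ be a finite measure on $\{y\in\R^d:|y|^2=D\}$. Denote by $T_a[\pi]$ the value of $\E U_1$ when the recursion starts from $U_k(h)=\log\int e^{h\cdot y}\pi(dy)$ and uses the fields $h_l=\sum_{j\le l}\sqrt{a_j-a_{j-1}}\,g_j$. This quantity is additive over product measures. Identifying a set with its counting measure, we have
\[
f(0,a,b)=a_k+b_k-\frac2N\big(T_a[X]+T_b[\varrho]\big).
\]
Write $h=h_k$, and let $\bE$ refer to the law \eqref{eq:tilt} built from $\pi$. We need two facts.

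First, suppose that $\pi'$ is the image of $e^V\pi$ under a Markov kernel $y\mapsto y'$. Jensen's inequality, applied to the integral over $(y,y')$ and then at each level, gives
\begin{equation}\label{eq:transport}
T_a[\pi']\ge T_a[\pi]+\bE\big[V(y)+h\cdot(y'-y)\big].
\end{equation}
Second, given $y$, the Gaussian law of $(g_j)$ is tilted by the exponential of a $2\sqrt{a_kD}$-Lipschitz function. Integration by parts gives $\bE[|h|^2\mid y]\le a_kd+2a_k\sqrt D\,\bE[|h|\mid y]$, and hence
\begin{equation}\label{eq:field}
\bE\big[|h|^2\mid y\big]^{1/2}\le\sqrt{a_kd}+2a_k\sqrt D .
\end{equation}

\emph{Hidden layer.} Let $Kt_K(b)$ be the value of $T_b$ for the uniform law on the sphere of radius $\sqrt K$ in $\R^K$. Take $y$ uniform on the corresponding sphere in dimension $KK'$. Split it into $K'$ blocks $y_j\in\R^K$, and put $y'_j=\sqrt K\,y_j/|y_j|$. Then $y'$ is uniform on a product of $K'$ spheres, and
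\[
\E|y-y'|^2\le\sum_j\frac{\Var|y_j|^2}K\le2K'.
\]
By rotation invariance, the tilt \eqref{eq:tilt} does not change the law of the spin, for either of these two measures. So \eqref{eq:transport}, used in both directions, and \eqref{eq:field} give $|t_{KK'}-t_K|\le C/\sqrt K$. Exchanging $K$ and $K'$, we get $|t_K-t_{K'}|\le C/\sqrt n$.

Now $T_b[\varrho]/N=\frac KNt_K(\frac NKb)$. By the computation in Lemma \ref{lem:sum}, $t_K$ is $1$-Lipschitz for the supremum norm, and $t_K(0)=0$. Since $|K/N-K'/N'|\le2c_0/\sqrt n$, the hidden-layer terms of $f$ and $f'$ differ by at most $C/\sqrt n$.

\emph{Visible layer, upper bound.} Let $\psi(t)=T_a[e^t\delta_1+e^{-t}\delta_{-1}]$. This function is even and convex, and $\psi(t)-|t|$ is bounded. It is also concave in $t^2$ \cite{ABCHIM}; we recall why.

We have $\psi=\Phi(0,\cdot)$, where $\partial_s\Phi+\frac12(\Phi''+\zeta(s)\Phi'^2)=0$, $\Phi(a_k,t)=\log2\cosh t$, and $\zeta(s)=\zeta_l$ on $[a_l,a_{l+1})$. The bounded odd function $w=\Phi'''$ solves
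\[
\partial_sw+\tfrac12w''+\zeta\Phi'w'+3\zeta\Phi''w=0 .
\]
The coefficients are bounded and the terminal value is non-positive on $t>0$. By the maximum principle, $w\le0$ on $t>0$. Thus $\psi'$ is concave on $[0,\infty)$ and $\psi'(t)/t$ is non-increasing, which is the claim.

Put $\tilde m=\min(m,1-1/N')$ and choose $t\ge0$ with $\psi'(t)=\tilde m$. If $m(X)>0$, let $t_i=t\bar\sigma_i/m(X)$. Then $\sum_it_i^2=Nt^2$, and $\sum_it_i\sigma_i=Nt\,m(X)$ on $X$. Extending the sum from $X$ to $\Sigma_N$ gives
\begin{equation}\label{eq:visup}
T_a[X]\le\sum_i\psi(t_i)-Nt\,m(X)\le N\big(\psi(t)-t\tilde m\big).
\end{equation}
If $m(X)=0$, then $t=0$ and \eqref{eq:visup} holds with $t_i=0$.

\emph{Visible layer, lower bound.} The sum $M$ that defines $X'$ satisfies $|M-N'\tilde m|\le2$. Apply \eqref{eq:transport} with $\pi=(e^t\delta_1+e^{-t}\delta_{-1})^{\otimes N'}$ and
\[
V(\sigma)=(t_0-t)\sum_i\sigma_i-N'\log2\cosh t_0+\log|X'|,\qquad\tanh t_0=\tilde m .
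\]
For the kernel, flip $|\sum_i\sigma_i-M|/2$ spins, chosen uniformly among those of the sign in excess. The measure $e^V\pi$ is exchangeable and has mass $|X'|$, so its image is the counting measure on $X'$.

Under $\bP$, the pairs formed by $\sigma_i$ and the $i$-th coordinate of $h$ are i.i.d., with $\bE\sigma_i=\tilde m$. Stirling's formula then gives $\bE V\ge-N't\tilde m-C\log N'$. The mean number of flips is at most $C\sqrt{N'}$. By \eqref{eq:field} with $d=D=1$, each flip costs at most $C$ in conditional expectation given $\sigma$. Hence $T_a[X']\ge N'(\psi(t)-t\tilde m)-C\sqrt{N'}$. Together with \eqref{eq:visup}, this proves the lemma.
\end{proof}

\subsection{Fluctuations of the overlaps on a block of levels}\label{sec:fluct}

For a block $I$ of $d$ consecutive levels we write $|I|=d/k$.

\begin{Prp}\label{prp:fluct}
Let $I^-,I,I^+\subset\{1,\dots,k-1\}$ be consecutive blocks of $d$ levels each, with union $I^*$. Suppose that $\zeta_l\ge\zeta_*\ge|I|$ and $a_{l+1}-a_l\ge\Delta>0$ for all $l\in I^*$, and that $\sum_{l\in I^*}(q_{l+1}-q_l)\le\kappa$. Then, with a universal $C$,
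\[
\frac1d\sum_{l\in I}\Var R_l^\sigma\le C\Big[\kappa^2+\frac{\kappa}{d\,\zeta_*|I|}\Big(\frac1{N\Delta}+1\Big)\Big].
\]
The same statement holds with $(R^z,p,b)$ in place of $(R^\sigma,q,a)$.
\end{Prp}

\begin{proof}
The proof is the same for both layers. Put
\[
\hat\sigma=\sigma/\sqrt N,\qquad\mu_l=\bE_l\hat\sigma,\qquad\Gamma_l=\Cov_l\hat\sigma,\qquad\hat H_l=H_l^\sigma/N .
\]
By \eqref{eq:HC}, $0\le\zeta_l\Gamma_l\le\hat H_l\le\Id$.

\emph{Step 1: the Hessian.} Let $\Delta_l=a_{l+1}-a_l$. Gaussian integration by parts in $g_{l+1}$ and \eqref{eq:Hrec} give
\[
\Cov_l(g_{l+1},\mu_{l+1})=\sqrt{N\Delta_l}\,\hat H_l,\qquad\Cov_l(g_{l+1})=\Id+\zeta_lN\Delta_l\hat H_l\le(1+N\Delta_l)\Id .
\]
For any random vectors $g,\mu$, the Cauchy--Schwarz inequality gives $\|\Cov(g,\mu)\|_{\HS}^2\le\|\Cov g\|\tr\Cov\mu$. Since $\bE\tr\Cov_l\mu_{l+1}=q_{l+1}-q_l$, we obtain
\begin{equation}\label{eq:hess}
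\mathcal H:=\frac1d\sum_{l\in I^*}\bE\|\hat H_l\|_{\HS}^2\le\frac\kappa d\Big(\frac1{N\Delta}+1\Big).
\end{equation}

\emph{Step 2: block averages.} This step follows the idea of \cite{AL,BM}. Let $D^\pm=d^{-1}\sum_{l\in I^\pm}|\hat\sigma-\mu_l|^2$.

Permutations within the classes and orthogonal maps of $\R^K$ act transitively on the pairs $(\sigma,z)$. When they also act on the Gaussian variables, they preserve $\bP$ and $D^\pm$. Hence $\bE[D^\pm\mid\sigma,z]$ is constant, and $\Var D^\pm=\bE\Var(D^\pm\mid\sigma,z)$.

Collect all the Gaussian variables in one vector $\mathbf g$, and write $\bh_l=\Lambda_l\mathbf g$. By \eqref{eq:tilt}, given $(\sigma,z)$, the vector $\mathbf g$ has a density $e^{-V}$ with $\nabla^2V=\Id+k^{-1}\sum_l\Lambda_l^TH_l\Lambda_l$. With $v_l=(0,\hat\sigma-\mu_l,0)$, we have
\[
\nabla D^\pm=-\frac2{d\sqrt N}\sum_{l\in I^\pm}\Lambda_l^TH_lv_l .
\]
Completing the square separately for each $l$ shows that, for every vector $y$,
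\[
2y\cdot\nabla D^\pm-y\cdot\nabla^2V\,y\le\frac{4k}{d^2N}\sum_{l\in I^\pm}v_l\cdot H_lv_l .
\]
The supremum over $y$ of the left side is the quadratic form in \eqref{eq:BL}. Therefore
\begin{equation}\label{eq:varD}
v^2:=\max_\pm\Var D^\pm\le\frac4{d|I|}\sum_{l\in I^*}\bE\tr(\hat H_l\Gamma_l)\le\frac{4\mathcal H}{\zeta_*|I|}.
\end{equation}

\emph{Step 3: a single level.} Fix $l\in I$ and let $\bar\mu=d^{-1}\sum_{j\in I^-}\mu_j$. Convexity gives $|\hat\sigma-\bar\mu|^2\le D^-$. For $j\ge l$ we have $\bE_l|\hat\sigma-\mu_j|^2\le\tr\Gamma_l$. So
\[
\bE_lD^+\le\tr\Gamma_l\le\tr\Gamma_l+|\mu_l-\bar\mu|^2\le\bE_lD^- .
\]
Thus both $|\mu_l-\bar\mu|^2$ and $\tr\Gamma_l-\bE_lD^+$ lie in $[0,\omega]$, where $\omega=\bE_l(D^--D^+)$ has $L^2$ norm at most $\kappa+2v$. Since $|\mu_l|^2=1-\tr\Gamma_l$, it follows that $\Var|\mu_l|^2\le(\kappa+3v)^2$.

Next, $D^--\bE_lD^-=-2\bar\mu\cdot(\hat\sigma-\mu_l)$, so $\bE(\bar\mu\cdot(\hat\sigma-\mu_l))^2\le v^2/4$. Also,
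\[
\bE\big((\mu_l-\bar\mu)\cdot(\hat\sigma-\mu_l)\big)^2\le\bE\big[\|\Gamma_l\|\,\omega\big]\le\tfrac12\bE\|\Gamma_l\|_{\HS}^2+\tfrac12\bE\omega^2 .
\]
Expanding both replicas around $\mu_l$, we conclude that
\[
\Var R_l^\sigma=\Var|\mu_l|^2+2\,\bE\big(\mu_l\cdot(\hat\sigma-\mu_l)\big)^2+\bE\|\Gamma_l\|_{\HS}^2\le C\big(\kappa^2+v^2+\bE\|\Gamma_l\|_{\HS}^2\big).
\]
The average over $l\in I$ of $\bE\|\Gamma_l\|^2_{\HS}$ is at most $\mathcal H/\zeta_*^2\le\mathcal H/(\zeta_*|I|)$. Now apply \eqref{eq:hess} and \eqref{eq:varD}.
\end{proof}

\subsection{Self-consistent fields and control of the remainder}\label{sec:rem}

Proposition \ref{prp:fluct} bounds the fluctuations of $R^\sigma$ by the ratio between the increments of $q$ and of $a$. It bounds those of $R^z$ by the corresponding ratio for $p$ and $b$. If $a$ is proportional to $p$ and $b$ to $q$, the two ratios cancel in the covariance $e$. To use this on a block, $p$ and $q$ must first be smoothed there, and smoothing is costly where they vary quickly. We therefore give each block a switch $\theta_I$, which the interpolation sets.

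Let $\delta\le1/8$ be a negative power of $2$ with $N\delta^2\ge1$, and take $k=\delta^{-5}$. For $0\le j\le\log_2(1/\delta)$, partition the levels into consecutive blocks $I$ with $|I|=2^j\delta$. We call these the blocks of \emph{scale} $j=j(I)$, and we let $i(I)\ge1$ be the position of $I$ counted from the left. A block is \emph{inner} if it has two blocks of the same scale on each side. In that case $\hat I$ denotes the union of these five blocks. Let
\[
\cK=\{P\in\R^k:0\le P_1\le\dots\le P_k\le2\}.
\]
For $P\in\cK$ and an inner block $I$, let $\partial_IP$ be the value of $P$ at the first level of the fifth block of $\hat I$, minus its value at the last level of the first block.

Suppose that the inner block $I$ has $d$ levels, and let $\ell$ be the affine function that increases from $-1$ to $1$ across $\hat I$. Let $M_I$ be the identity outside $\hat I$, and inside $\hat I$ set
\[
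(M_IP)_l=\frac1{5d}\sum_{l'\in\hat I}\Big(1+\frac{\ell_l\ell_{l'}}2\Big)P_{l'} .
\]
This matrix is symmetric and stochastic. Let $P\in\cK$. Pairing each level with its mirror image, and using $\ell\ge3/5$ on the fifth block, shows that the average of $\ell P$ over $\hat I$ is at least $\frac3{25}\partial_IP$. So $M_IP$ is affine on $\hat I$, with
\begin{equation}\label{eq:slope}
(M_IP)_{l+1}-(M_IP)_l\ge\frac{\partial_IP}{50d}\qquad(l,l+1\in\hat I).
\end{equation}
Its values on $\hat I$ lie between the extreme values of $P$ on $\hat I$, so $M_IP\in\cK$.

Put $L_I=\Id-M_I$. Then $\langle P,L_IQ\rangle=\frac1{2k}\sum_{l,l'\in\hat I}(M_I)_{ll'}(P_l-P_{l'})(Q_l-Q_{l'})$, and $(M_I)_{ll'}\ge1/(10d)$ on $\hat I$. For $P,Q\in\cK$ every term of this sum is non-negative, and therefore
\begin{equation}\label{eq:energy}
\frac1{10}\,\partial_IP\,\partial_IQ\le\frac{\langle P,L_IQ\rangle}{|I|}\le\frac52\,\osc_{\hat I}P\ \osc_{\hat I}Q .
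\end{equation}

\begin{Def}[Smoothing operator]
For switches $\theta_I\in[0,1]$ indexed by the inner blocks, set
\[
\Pi_\theta=\Id-\sum_Iw_I\theta_IL_I,\qquad w_I=\tfrac1{40}\,2^{-j(I)/2}.
\]
\end{Def}

Group the inner blocks by scale and by position modulo $5$. Within a group the sets $\hat I$ are disjoint. So the operator $\Id-\sum\theta_IL_I$, with the sum over one group, is symmetric and stochastic and preserves $\cK$. The operator $\Pi_\theta$ is a convex combination of these operators, with weights $w_I$, and of the identity, with weight at least $1-\frac5{40}\sum_j2^{-j/2}>\frac12$. Hence $\Pi_\theta$ is symmetric, is invertible, and preserves $\cK$.

\begin{Def}[Interpolating functional]
Write $\zeta=(\zeta_l)_{1\le l\le k}$ and $\tilde f(\tau,a,b)=f(\tau,a,b)+\delta\langle\zeta,a+b\rangle$. For $\tau\in[0,\lambda^2]$, $s=\lambda^2-\tau$ and $P,Q\in\cK$, set
\[
J(\tau;P,\theta;Q)=\tilde f(\tau,s\Pi_\theta P,s\Pi_\theta Q)-s\langle P,\Pi_\theta Q\rangle-s\sum_Iw_I|I|\,16^{-j(I)}(1-\theta_I).
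\]
\end{Def}

At $\tau=\lambda^2$ the functional is constant, equal to \eqref{eq:end}.

Let $F(u,v)$ be a $C^1$ function on a product of two compact convex sets. We call $(u,v)$ \emph{stationary} for $F$ if
\[
\nabla_uF\cdot(u'-u)\le0\le\nabla_vF\cdot(v'-v)\qquad\text{for all $u',v'$ in these sets}.
\]
For $J$ we take $u=(P,\theta)$ and $v=Q$.

\begin{Prp}\label{prp:rem}
If $s>0$, then at every stationary point of $J(\tau;\cdot)$ we have $|\partial_\tau J|\le C\delta\,(1+s^{-9/10})$, with a universal $C$.
\end{Prp}

\begin{proof}
\emph{Step 1: self-consistency.} Evaluate $q,p,e$ at $a=s\Pi_\theta P$ and $b=s\Pi_\theta Q$. The vectors $\tilde q=q+\delta\zeta$ and $\tilde p=p+\delta\zeta$ lie in the interior of $\cK$. By Lemma \ref{lem:sum}, stationarity in $P$ and $Q$ means that
\[
\langle\Pi_\theta(\tilde q-Q),P'-P\rangle\le0\le\langle\Pi_\theta(\tilde p-P),Q'-Q\rangle\qquad(P',Q'\in\cK).
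\]
For $P'=\tilde p$ and $Q'=\tilde q$, the two outer expressions are equal, so both vanish. Each of the two affine functions thus attains an extremum over $\cK$ at an interior point, and is constant. Since $\Pi_\theta$ is invertible,
\[
P=\tilde p,\qquad Q=\tilde q .
\]
Put $E_I=\langle P,L_IQ\rangle/|I|$. Then $\partial J/\partial\theta_I=s\,w_I|I|\,(16^{-j(I)}-E_I)$. So $\theta_I=1$ if $E_I<16^{-j(I)}$, and $\theta_I=0$ if $E_I>16^{-j(I)}$. It follows that
\begin{equation}\label{eq:dJ}
\partial_\tau J=e+\langle q,p\rangle-\langle\tilde q,\tilde p\rangle+\sum_Iw_I|I|\min\big(E_I,16^{-j(I)}\big).
\end{equation}

\emph{Step 2: the cost of smoothing.} At a given scale, each level belongs to at most five sets $\hat I$. So \eqref{eq:energy} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sqrtE}
\sum_{j(I)=j}\sqrt{E_I}\le16 .
\end{equation}
Using $\min(E,16^{-j})\le4^{-j}\sqrt E$, we obtain
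\begin{equation}\label{eq:cost}
\sum_I|I|\min\big(E_I,16^{-j(I)}\big)\le\sum_j2^j\delta\cdot16\cdot4^{-j}\le32\,\delta .
\end{equation}
Hence $|\partial_\tau J-e|\le C\delta$ by \eqref{eq:dJ}, and it remains to bound $e$.

\emph{Step 3: one good block.} Call a block \emph{good} if it is inner and $E_I<16^{-j(I)}$, and \emph{bad} otherwise. Let $I$ be good, with scale $j$, position $i$ and $d$ levels. Put $x=\partial_IQ$ and $y=\partial_IP$. Both are at least $3\delta^2$, because of the term $\delta\zeta$.

Since $\theta_I=1$, \eqref{eq:slope} shows that the increments of $a$ on $\hat I$ are at least $\Delta=s\,w_Iy/(50d)$. Apply Proposition \ref{prp:fluct} with $\kappa=x$ and $\zeta_*=(i-2)|I|\ge i|I|/3$. We have $N|I|^2\ge4^j$, and $d\zeta_*|I|\ge k\delta^3=\delta^{-2}\ge1/x$. Therefore
\[
\frac1d\sum_{l\in I}\Var R^\sigma_l\le C\,\frac xy\,(xy+\Theta_I),\qquad\Theta_I:=\frac1{s\,i\,2^{3j/2}} .
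\]
The same bound holds for $R^z$, with $x$ and $y$ exchanged. We now use the Cauchy--Schwarz inequality, the bound $xy\le10E_I$ from \eqref{eq:energy}, and the trivial bound $|\Cov(R_l^\sigma,R_l^z)|\le1$. They give
\begin{equation}\label{eq:block}
\frac1d\sum_{l\in I}\big|\Cov(R_l^\sigma,R_l^z)\big|\le C\big(E_I+\min(1,\Theta_I)\big)\le C\big(E_I+\Theta_I^{9/10}\big).
\end{equation}

\emph{Step 4: summation.} As in the Calder\'on--Zygmund decomposition, select the good blocks that are not contained in a larger good block. The selected blocks are disjoint.

By \eqref{eq:sqrtE}, there are at most $16\cdot4^j+4$ bad blocks of scale $j$. The single block of the largest scale is bad, so every selected block has a bad parent. Hence at most $136\cdot4^j$ blocks of scale $j$ are selected. A level that is not covered lies in a bad block of scale $0$, so such levels contribute at most $20\delta$ to $|e|$.

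Multiply \eqref{eq:block} by $|I|$ and sum over the selected blocks. The terms $E_I$ are controlled by \eqref{eq:cost}. Blocks of the same scale have distinct positions, so
\[
|e|\le C\delta+C\sum_j2^j\delta\sum_{i\le136\cdot4^j}\big(s\,i\,2^{3j/2}\big)^{-9/10}\le C\delta+C\delta\,s^{-9/10}\sum_j2^{-3j/20}.\qedhere
\]
\end{proof}

\subsection{A saddle-point principle and the comparison of two volumes}\label{sec:saddle}

Stationary points need not be unique, and they need not depend continuously on $\tau$. The next lemma shows that a bound at all of them is enough. It is close in spirit to the minimax construction of solutions of Hamilton--Jacobi equations, due to Chaperon, Sikorav and Viterbo; see \cite{Chaperon}.

\begin{Lem}\label{lem:saddle}
Let $\mathcal U,\mathcal V$ be compact convex subsets of Euclidean spaces. Let $F(t,u,v)$ be continuous on $[0,T]\times\mathcal U\times\mathcal V$, and $C^1$ over each of finitely many closed time intervals that cover $[0,T]$. Suppose that $F(0,\cdot)\equiv F_0$ and $F(T,\cdot)\equiv F_T$ are constant. Let $\eta$ be integrable, and suppose that for almost every $t$ we have $\partial_tF\le\eta(t)$ at all stationary points of $F(t,\cdot)$. Then
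\[
F_T-F_0\le\int_0^T\eta(t)\,dt .
\]
\end{Lem}

\begin{proof}
Let $u^+$ be the projection of $u+\nabla_uF$ onto $\mathcal U$, and let $v^-$ be the projection of $v-\nabla_vF$ onto $\mathcal V$. Both are continuous functions of $(t,u,v)$. By the characterization of projections,
\[
\nabla_uF\cdot(u^+-u)\ge|u^+-u|^2,\qquad\nabla_vF\cdot(v^--v)\le-|v^--v|^2 ,
\]
and $\mathcal D=|u^+-u|^2+|v^--v|^2$ vanishes exactly at the stationary points.

Fix $u_*\in\mathcal U$, $v_*\in\mathcal V$ and $c>0$. Consider the equations
\[
u(t)=e^{-c(T-t)}u_*+\int_t^Tc\,e^{-c(t'-t)}u^+\,dt',\qquad v(t)=e^{-ct}v_*+\int_0^tc\,e^{-c(t-t')}v^-\,dt',
\]
where $u^+$ and $v^-$ are evaluated at $(t',u(t'),v(t'))$. The right sides are convex combinations of points of $\mathcal U$ and of $\mathcal V$, and they are uniformly Lipschitz in $t$. They therefore define a continuous compact map of $C([0,T];\mathcal U\times\mathcal V)$ into itself. Schauder's theorem provides a solution.

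This solution satisfies $\dot u=-c(u^+-u)$ and $\dot v=c(v^--v)$. Along it, $\frac d{dt}F\le\partial_tF-c\mathcal D$, and so
\[
F_T-F_0\le\int_0^T\max_{u,v}\big(\partial_tF-c\mathcal D\big)\,dt .
\]
As $c\uparrow\infty$ the integrand decreases. By compactness, its limit is the supremum of $\partial_tF$ over the stationary points. Monotone convergence concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constr}]
Take two systems as in Lemma \ref{lem:one}. Let $\delta$ be the power of $2$ in $[n^{-1/2},2n^{-1/2})$. With this $\delta$, build the functionals $J$ and $J'$ of the two systems; they have the same domain. Define $F$ by running through three stages:
\begin{enumerate}
\item $J(\tau;\cdot)$, with $\tau$ decreasing from $\lambda^2$ to $0$;
\item the linear interpolation from $J(0;\cdot)$ to $J'(0;\cdot)$, in unit time;
\item $J'(\tau;\cdot)$, with $\tau$ increasing from $0$ to $\lambda^2$.
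\end{enumerate}
Proposition \ref{prp:rem} bounds $\partial_tF$ at stationary points in the first and third stages, and $s^{-9/10}$ is integrable at $0$. In the second stage, $\partial_tF=f'(0,a,b)-f(0,a,b)$ with $a_k,b_k\le2B^2$, so Lemma \ref{lem:one} applies. Lemma \ref{lem:saddle} and \eqref{eq:end} now give
\begin{equation}\label{eq:compare}
S_{N,K}(X,\lambda)\le S_{N',K'}(X_{N'}(m),\lambda)+\frac C{\sqrt{\min(N,N')}}\qquad\text{whenever }m(X)\ge m .
\end{equation}
Take $X=X_N(m)$, and then exchange the two sizes. This shows that the numbers $S_{N,K}(X_N(m),\lambda)$ satisfy the Cauchy criterion. Since $c_0$ is arbitrary, their limit $S(m,\lambda)$ does not depend on it. Both claims follow by letting $N'\to\infty$.
\end{proof}

\subsection{Releasing the constraints}\label{sec:final}

Let $B=B(\alpha,\beta)$ be the cutoff given by Lemma \ref{lem:cut} in the Appendix. Standard bounds on the $\chi^2$ distribution give, uniformly in $\lambda\in[0,B]$,
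\begin{equation}\label{eq:chi}
\gamma(|x|\ge\lambda)=e^{-N\cR(\lambda)+O(\sqrt N)},\qquad\cR(\lambda)=\frac\alpha2(\rho-1-\log\rho),\quad\rho=\max\Big(1,\frac{\lambda^2}{\alpha\beta}\Big).
\end{equation}
The function $\cR$ is Lipschitz on $[0,B]$. With suprema over $m\in[0,1]$ and $\lambda\in[0,B]$, define
\[
A_*=\sup\Big\{\frac{\beta m^2}2+S(m,\lambda)-\cR(\lambda)\Big\},\qquad A_*^G=\sup\big\{S(m,\lambda)-\cR(\lambda)\big\}\le A_* .
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove all the bounds with $A_*,A_*^G$ in place of $A,A^G$. The bounds then show that $A=A_*$ and $A^G=A_*^G$.

\emph{Step 1: upper bounds.} Fix $r\ge0$. Let $\Xi_0$ be the matrix of the $r$ binary patterns, and condition on it. Group the sites according to their row in $\Xi_0$. This splits $\Sigma_N$ into at most $(N+1)^{2^r}$ multislices $X$. If $r\ge1$, then on $X$
\[
\frac\beta{2N}|\Xi_0^T\sigma|^2=\frac\beta{2N}|\Xi_0^T\bar\sigma|^2\le\frac{\beta N}2m(X)^2+\frac\beta2\big\|\Xi_0^T\Xi_0-N\Id\big\|_{\HS},
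\]
and the last norm has mean at most $r\sqrt N$. If $r=0$, this energy term is absent.

Apply \eqref{eq:HS} to the Gaussian columns and restrict the integral to $|x|\le B$, which costs $O(1)$ by Lemma \ref{lem:cut}. With $\lambda_i=iB/N$, the monotonicity of $Z(X,\cdot)$ gives
\[
\sum_{\sigma\in X}\int_{|x|\le B}e^{\sigma\cdot Gx}\gamma(dx)\le\sum_{i=1}^N\gamma(|x|\ge\lambda_{i-1})\,Z(X,\lambda_i).
\]
Each $\log Z(X,\lambda_i)$ is convex and $B\sqrt N$-Lipschitz in $G$, and there are polynomially many pairs $(X,i)$. By \eqref{eq:conc}, \eqref{eq:chi} and Theorem \ref{thm:constr},
\[
A^{(r)}_{N,K}\le A_*+C_r\sqrt{\log N/N}\quad(r\ge1),\qquad A^{(0)}_{N,K}\le A_*^G+C\sqrt{\log N/N}.
\]
Proposition \ref{prp:up} then gives the upper bound for $A^H_{N,K}$.

\emph{Step 2: lower bounds for $r=0$ and $r=1$.} Fix $m\in[0,1]$ and $\lambda\in[0,B]$. For a matrix $\Xi$ with $K$ or $K-1$ columns, put
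\[
Y(\Xi)=\log\sum_{\sigma\in X_N(m)}\exp\Big(\frac\beta{2N}|\Xi^T\sigma|^2\Big).
\]
By \eqref{eq:HS} and monotonicity, $e^{Y(G)}\ge\gamma(|x|\ge\lambda)\,Z(X_N(m),\lambda)$. Theorem \ref{thm:constr} gives
\begin{equation}\label{eq:YG}
\frac1N\E Y(G)\ge S(m,\lambda)-\cR(\lambda)-\frac C{\sqrt N}.
\end{equation}
This is the lower bound for $r=0$. For $r=1$, change the signs of the rows so that $\xi^1=\one$, the all-ones vector. On $X_N(m)$ this pattern contributes at least $\beta Nm^2/2$ to the exponent. This proves \eqref{eq:main1}.

\emph{Step 3: biasing the binary patterns.} We show, by a second-moment argument, that a small bias towards one pattern changes $\E\log Z^H$ by only $O(\sqrt N)$. Let
\[
\varepsilon=\sqrt{\frac{2\log K}K},\qquad u=\sqrt{\frac\varepsilon N},\qquad w(\xi,\eta)=\frac12\sum_\pm\prod_{i=1}^N(1\pm u\,\xi_i\eta_i).
\]
Put $W_\nu=\prod_{\nu'\ne\nu}w(\xi^{\nu'},\xi^\nu)$ and $\overline W=K^{-1}\sum_\nu W_\nu$. These are probability densities. For $\xi$ uniform on $\Sigma_N$, the inequalities $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$ give
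\[
w(\xi,\eta)\le e^{\varepsilon(\xi\cdot\eta)^2/(2N)},\qquad\E_\xi\big[w(\xi,\eta)w(\xi,\eta')\big]=\frac12\sum_\pm\prod_i(1\pm u^2\eta_i\eta_i')\le e^{\varepsilon^2(\eta\cdot\eta')^2/(2N^2)}.
\]
Therefore $\E W_1^2\le e^{K\varepsilon^2/2}=K$. For large $N$ we also have
\[
\E W_1W_2\le\E\exp\Big[\Big(\varepsilon+\frac{\log K}N\Big)\frac{(\xi^1\cdot\xi^2)^2}N\Big]\le2 .
\]
Thus $\E\overline W^2\le3$.

With the cutoff $|x|\le B$, the log-partition function is convex and $B\sqrt N$-Lipschitz in $\Xi$. So \eqref{eq:conc} and Lemma \ref{lem:cut} give $\Var\log Z^H\le CN$. By the Cauchy--Schwarz inequality and the symmetry between patterns,
\[
\E\log Z^H\ge\E\big[\overline W\log Z^H\big]-C\sqrt N=\E\big[W_1\log Z^H\big]-C\sqrt N .
\]
Now $Z^H$ is invariant under sign changes of rows and of columns. Under the density $W_1$ we may therefore assume that $\xi^1=\one$, and that the other $K-1$ columns form a matrix $\Xi^u$ of independent signs with mean $u$. Let $G^u=G+u\one\one^T$. Restricting to $X_N(m)$ and applying Proposition \ref{prp:low},
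\begin{equation}\label{eq:planted}
\E\log Z^H\ge\frac{\beta Nm^2}2+\E Y(G^u)-C\sqrt N .
\end{equation}

\emph{Step 4: the gain from the bias.} Write $G=G_\perp+\one g^T/\sqrt N$, where $g=G^T\one/\sqrt N$ is standard Gaussian and independent of $G_\perp$. On $X_N(m)$ the spins sum to $M\ge Nm$. So $(G^u)^T\sigma=G_\perp^T\sigma+MN^{-1/2}(g+\sqrt\varepsilon\,\one)$, and
\[
\E Y(G^u)=\frac{\beta M^2}{2N^2}(K-1)(1+\varepsilon)+\E\,\Psi(g+\sqrt\varepsilon\,\one),
\]
where
\[
\Psi(v)=\E\log\sum_{\sigma\in X_N(m)}\exp\Big(\frac\beta{2N}|G_\perp^T\sigma|^2+\frac{\beta M}{N^{3/2}}\,v\cdot G_\perp^T\sigma\Big).
\]
The function $\Psi$ is convex and even, so $t\mapsto\E\Psi(g+t\one)$ is smallest at $t=0$. Hence
\[
\E Y(G^u)\ge\E Y(G)+\tfrac12\beta m^2\,\varepsilon(K-1).
\]
We have $\varepsilon(K-1)/N=\sqrt{2\alpha\log N/N}+O(N^{-1/2})$. Combining this with \eqref{eq:YG} and \eqref{eq:planted} gives
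\[
A^H_{N,K}\ge\Big[\frac{\beta m^2}2+S(m,\lambda)-\cR(\lambda)\Big]+\frac{\beta m^2}2\sqrt{\frac{2\alpha\log N}N}-\frac C{\sqrt N},
\]
uniformly in $m$ and $\lambda$. By the definition of $A_*^G$, the quantity $\beta m^2/2$ is at least the bracket minus $A^G_*$. Taking the supremum of the bracket proves the lower bound in \eqref{eq:mainH}.
\end{proof}

\section{Discussion and conclusions}\label{sec:disc}

For $K=\alpha N+O(\sqrt N)$, the Hopfield pressure is within $C\sqrt{\log N/N}$ of its limit at every load and positive temperature, whether or not replica symmetry holds. For binary patterns no faster rate holds in the retrieval region, where large networks approach the limit from above. Extrapolations of the equilibrium pressure in that region should therefore not assume a leading correction of order $1/N$ or $N^{-1/2}$.

Several questions remain. We have not determined the exact coefficient of $\sqrt{\log N/N}$, and we do not expect the one in \eqref{eq:mainH} to be optimal. We do not know whether the logarithm is needed outside the retrieval region, or in \eqref{eq:main1}. Our constants depend on $\beta$, so the results do not give a rate for the ground-state energy. Finally, we make no claim about the hard/soft formula of \cite{ABBFP} outside the hypotheses of that paper.

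\appendix
\section{Quantitative universality of the quenched noise}\label{app}

The cutoff, the retention of the large hidden coordinates, and the use of concentration to choose among them are taken from \cite{BD,ABCHIM}. Rotation invariance of the Gaussian bulk is also used in \cite{BD}. We replace the entries one at a time, as in \cite{CH}. The point here is to keep the resulting error inside the Hamiltonian, as a quartic term, where it costs only $O(1)$.

\begin{Lem}[Cutoff]\label{lem:cut}
There is $B=B(\alpha,\beta)$ with the following property, for large $N$. Let the entries of $\Xi$ be independent, and either uniform on $\{-1,1\}$ or Gaussian with variance $1$ and mean $u\in[0,N^{-1/2}]$. Given weights $c(\sigma)\ge0$, not all zero, let $Z=\sum_\sigma c(\sigma)\int e^{\sigma\cdot\Xi x}\gamma(dx)$. Let $Z_B$ be the same expression with the integral restricted to $|x|\le B$. Then $\E(\log Z-\log Z_B)^2\le C$.
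\end{Lem}

\begin{proof}
We may assume $K\le2\alpha N$. Then $\gamma(|x|\le B_0)\ge1/2$ for $B_0=2\sqrt{\alpha\beta}$. By \cite[Thm.~4.4.5]{Vershynin}, there is $C_1=C_1(\alpha)$ with $\mathbb P(\|\Xi\|>C_1\sqrt N)\le2e^{-N}$, and $\E\|\Xi\|^8\le CN^4$. Take $B=B_0+\beta C_1$.

For fixed $\sigma$, the normalized integrand is the translate of $\gamma$ by $\beta\Xi^T\sigma/N$. So $Z_B\ge Z/2$ when $\|\Xi\|\le C_1\sqrt N$. In all cases, Jensen's inequality on the ball gives $Z_B\ge\frac12e^{-\beta\|\Xi\|^2/2}Z$. Since $Z_B\le Z$, the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{Lem}[One replacement]\label{lem:swap}
Let $|u|\le1$. Let $\eta$ be a sign with mean $u$, and let $\eta'$ be Gaussian with mean $u$ and variance $1$. Let $\omega$ be the average with respect to a probability measure, and let $y$ be a function with $|y|\le B$. There is $C_B$, depending only on $B$, such that
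\[
\E\log\omega(e^{\eta y})\le\E\log\omega\big(e^{\eta'y+C_By^4}\big)+C_Bu^4 .
\]
The same inequality holds with $\eta$ and $\eta'$ exchanged.
\end{Lem}

\begin{proof}
In this proof constants depend only on $B$. Let $F(t)=\log\omega(e^{ty})$. Its derivatives are cumulants of $y$ under a measure whose density with respect to $\omega$ lies between $e^{-2B|t|}$ and $e^{2B|t|}$. So $|F^{(j)}(t)|\le Ce^{2B|t|}\omega(|y|^j)$ for $j\le4$.

The first three moments of $\eta$ and $\eta'$ differ by $0$, $u^2$ and at most $3|u|$, respectively. Taylor's formula and Young's inequality give
\[
|\E F(\eta)-\E F(\eta')|\le C\,\omega\big(u^2y^2+|u||y|^3+y^4\big)\le C\big(u^4+\omega(y^4)\big).
\]
On the other hand, Jensen's inequality gives $\log\omega(e^{ty+C_By^4})-F(t)\ge C_Be^{-2B|t|}\omega(y^4)$. It suffices to take $C_B$ large enough.
\end{proof}

\begin{Prp}\label{prp:up}
There is $r=r(\alpha,\beta)\ge1$ such that $A^H_{N,K}\le A^{(r)}_{N,K}+C\sqrt{\log N/N}$ for large $N$.
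\end{Prp}

\begin{proof}
Let $\epsilon_0^2=\alpha/(16C_BB^2)$ and $r=\lceil B^2/\epsilon_0^2\rceil$. A vector with $|x|\le B$ has at most $r$ coordinates larger than $\epsilon_0$ in absolute value. For a set $\mathcal S$ of $r$ indices, let $Z_{\mathcal S}$ be $Z^H$, written with \eqref{eq:HS} and restricted to $|x|\le B$ and $\max_{\nu\notin\mathcal S}|x_\nu|\le\epsilon_0$.

There are at most $K^r$ variables $\log Z_{\mathcal S}$. They have the same law, and they are convex and $B\sqrt N$-Lipschitz in $\Xi$. By Lemma \ref{lem:cut} and \eqref{eq:conc},
\[
\E\log Z^H\le\E\log Z_{\{1,\dots,r\}}+C\sqrt{N\log N}.
\]
Apply Lemma \ref{lem:swap}, with $u=0$ and $y=\sigma_ix_\nu$, to each entry $(i,\nu)$ with $\nu>r$ in turn, conditionally on the other entries. Put $x'=(x_\nu)_{\nu>r}$ and
\[
\Theta(x')=\mathbf 1_{\{|x'|\le B\}}\exp\Big(C_BN\sum_{\nu>r}\min(x_\nu^4,\epsilon_0^2x_\nu^2)\Big).
\]
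Let $\omega$ be the Gibbs average over $(\sigma,x)$ associated with $Z^{(r)}$. Dropping the remaining constraints and using Jensen's inequality, we get
\[
\E\log Z_{\{1,\dots,r\}}\le\E\log Z^{(r)}+\log\E\,\omega(\Theta).
\]
Under $\E\omega$ the law of $x'$ is rotation invariant. Hence $\E\omega(\Theta)\le\sup_{\lambda\le B}\E\Theta(\lambda g/|g|)$, where $g$ is standard Gaussian in $\R^{K-r}$.

The event $|g|^2\ge\alpha N/4$ has probability at least $1/2$ and is independent of $g/|g|$. On this event, $\lambda|g_\nu|/|g|\le2B|g_\nu|/\sqrt{\alpha N}$. By the choice of $\epsilon_0$ and the inequality $e^t\le1+te^t$,
\[
\E\omega(\Theta)\le2\Big(\E\,e^{\min(Cg_1^4/N,\ g_1^2/4)}\Big)^{K}\le2\Big(1+\frac CN\,\E\big[g_1^4e^{g_1^2/4}\big]\Big)^K\le C.\qedhere
\]
\end{proof}

\begin{Prp}\label{prp:low}
Let $0\le u\le N^{-1/2}$, and let $Y$, $\Xi^u$ and $G^u$ be as in Section \ref{sec:final}. Then $\E Y(\Xi^u)\ge\E Y(G^u)-C$ for large $N$, uniformly in $m$.
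\end{Prp}

\begin{proof}
Let $Y_B$ be $Y$, written with \eqref{eq:HS} and restricted to $|x|\le B$. Let $\omega$ be the Gibbs average associated with $Y_B(G^u)$. Start from the Gaussian model with the extra term $-C_BN\sum_\nu x_\nu^4$ in the exponent. Replace its entries one at a time, using the second form of Lemma \ref{lem:swap}. The extra term cancels, and we obtain
\[
\E Y(\Xi^u)\ge\E Y_B(\Xi^u)\ge\E Y_B(G^u)+\E\log\omega\big(e^{-C_BN\sum_\nu x_\nu^4}\big)-C_BNKu^4 .
\]
Here $NKu^4\le C$, and $\E Y_B(G^u)\ge\E Y(G^u)-C$ by Lemma \ref{lem:cut}. By Jensen's inequality, it remains to show that $\E\omega(\sum_\nu x_\nu^4)\le C/N$.

Under $\E\omega$, the law of $x$ is invariant under the orthogonal maps that fix $\one$. The component of $x$ along $\one$ has coordinates of size at most $CB/\sqrt K$. Given its length, the orthogonal component is uniform on a sphere of radius at most $B$ in $\one^\perp$. So each of its coordinates has fourth moment at most $CB^4/K^2$. Summing over $\nu$ gives the required bound.
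\end{proof}

\begin{thebibliography}{99}

\bibitem{Hopfield} J.~J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, \emph{Proc. Natl. Acad. Sci. USA} 79 (1982).

\bibitem{AGS} D.~J. Amit, H.~Gutfreund, H.~Sompolinsky, Storing infinite numbers of patterns in a spin-glass model of neural networks, \emph{Phys. Rev. Lett.} 55 (1985).

\bibitem{GT} F.~Guerra, F.~L. Toninelli, The thermodynamic limit in mean field spin glass models, \emph{Comm. Math. Phys.} 230 (2002).

\bibitem{Guerra} F.~Guerra, Broken replica symmetry bounds in the mean field spin glass model, \emph{Comm. Math. Phys.} 233 (2003).

\bibitem{ABBFP} E.~Agliari, A.~Barra, P.~Bianco, A.~Fachechi, D.~Pallara, The infinite volume limit of the Hopfield neural networks in the replica-symmetric regime, arXiv:2409.10145.

\bibitem{BD} A.~Barra, F.~Durante, Existence of the thermodynamic limit for the Hopfield model, arXiv:2610.41938.

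\bibitem{ABCHIM} A.~Ali, J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.

\bibitem{BGP} A.~Bovier, V.~Gayrard, P.~Picco, Gibbs states of the Hopfield model with extensively many patterns, \emph{J. Stat. Phys.} 79 (1995).

\bibitem{Tala} M.~Talagrand, Rigorous results for the Hopfield model with many patterns, \emph{Probab. Theory Related Fields} 110 (1998).

\bibitem{PST} L.~Pastur, M.~Shcherbina, B.~Tirozzi, The replica-symmetric solution without replica trick for the Hopfield model, \emph{J. Stat. Phys.} 74 (1994).

\bibitem{CCM1} F.~Camilli, P.~Contucci, E.~Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618.

\bibitem{AL} P.~M. Aronow, P.~Lopatto, Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model, arXiv:2609.09103.

\bibitem{BM} J.~Boursier, J.-C. Mourrat, Free energy of non-convex multi-species Ising spin glasses with external fields, arXiv:2610.18350.

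\bibitem{Ho} F.-H. Ho, Convergence of the free energy of vector spin glasses with non-convex interactions, arXiv:2609.39307.

\bibitem{BarbierMacris} J.~Barbier, N.~Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, \emph{Probab. Theory Related Fields} 174 (2019).

\bibitem{CCM2} F.~Camilli, P.~Contucci, E.~Mingione, Interpolation is all you need: mean-field spin-glasses beyond convexity, arXiv:2612.24240.

\bibitem{BL} H.~J. Brascamp, E.~H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976).

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Chaperon} M.~Chaperon, Lois de conservation et g\'eom\'etrie symplectique, \emph{C. R. Acad. Sci. Paris S\'er. I} 312 (1991).

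\bibitem{CH} P.~Carmona, Y.~Hu, Universality in Sherrington--Kirkpatrick's spin glass model, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006).

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
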